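\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\T}{\mathfrak{T}}
\newcommand{\TU}{\mathfrak{T}_{\mathcal U}}

\title[Short proofs for linkage-based $HC$ methods]{Short proofs of semi-stability and instability for linkage-based hierarchical clustering methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hierarchical clustering method is semi-stable if it is Gromov-Hausdorff continuous at every ultrametric input. Mart\'inez-P\'erez showed that normal, faithful, standard linkage-based methods have this property. We give a short proof, based on one observation: near an ultrametric space the algorithm has no freedom, except on a set of heights of small total length. The proof does not need faithfulness and yields an explicit estimate. We also give a shorter proof, under weaker hypotheses, of his theorem that unchaining conditions make single linkage unstable.
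\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A hierarchical clustering ($HC$) method turns a finite metric space into a dendrogram or, equivalently, into an ultrametric on the same set. Linkage-based methods do this by repeatedly merging the closest clusters. Since data are seldom exact, one would like the output to depend continuously on the input.

Carlsson and M\'emoli \cite{CM} proved that single linkage does not increase Gromov-Hausdorff distances. Complete and average linkage, on the other hand, are discontinuous. The main theorem of Mart\'inez-P\'erez \cite[Theorem 4.15]{MP} says that no discontinuity occurs at an ultrametric space, for any standard linkage-based method which is normal and faithful. His proof, the only one known to us, rests on four lemmas. It follows the clusters of two given points through the consecutive distances of the input, bounds at each stage the growth of their farthest pair, and shows that these increments do not accumulate. Small and large distances are treated separately, and the lower bound has its own argument.

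The proof given here does not follow the clusters at all. Suppose that $(X,d)$ is close to an ultrametric space $U$ and that $t$ is not close to any distance of $U$. Then ``$d(x,x')\le t$'' is an equivalence relation, and a normal method must return its classes at height $t$. The remaining heights form a set of small total length, and this length bounds the error in both directions at once. See Lemma \ref{Lemma: forced} and Theorem \ref{Th: semi}, which together are the whole proof.

The ingredients have precedents. Recovery of well separated partitions goes back to the well-structured admissibility of Fisher and Van Ness \cite{FV}; see also \cite{CV}. Lemma \ref{Lemma: forced} is a version of that property which records the height. Separation is used in \cite{AM} to obtain robustness of a single partition, and in \cite{KDGT} to study hierarchies without heights. We also use the familiar fact that a totally bounded ultrametric space has finitely many distances above any positive number; see \cite{DS} and \cite[Lemma 4.14]{MP}. We prove both ingredients below. Our contribution is the length estimate that leads directly from them to the theorem.

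The second theorem of \cite{MP}, Theorem 5.24 there, says that an ordinary method obtained from single linkage by a minimally bridge-unchaining condition is unstable. We reprove it as Theorem \ref{Th: unstable}. The plan of deforming a smallest example along a path is taken from \cite{MP}, and the effect of ties on unchaining can be seen in an example in \cite[Section 4]{MP2}. The simplification comes from the path $\max\{d,s\}$, which also makes the hypotheses about bridges unnecessary.

The paper is arranged as follows.

Sections \ref{Section: background} and \ref{Section: HC} fix the notation and describe the algorithms.

Section \ref{Section: semi} proves the semi-stability theorem.

Section \ref{Section: stable}, which is independent of Section \ref{Section: semi}, proves the instability theorem.

Section \ref{Section: discussion} comments on the scope of the arguments.

\section{Background and notation}\label{Section: background}

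Let $(X,d)$ be a finite metric space. A \emph{dendrogram} on $X$ is a right-continuous family of partitions $\theta(t)$, $t\ge0$, which starts with the singletons, becomes coarser as $t$ grows, and ends with $\{X\}$. The members of a partition are its \emph{blocks}. An $HC$ method $\T$ assigns a dendrogram $\theta_X$ to every finite metric space. The associated ultrametric $u_X$ is determined by
\[
u_X(x,x')\le t \iff x,x' \text{ lie in one block of }\theta_X(t),
\]
and we write $\TU(X)=(X,u_X)$.

A \emph{$t$-chain} is a finite sequence of points with consecutive distances at most $t$. A set is \emph{$t$-connected} if any two of its points are joined by a $t$-chain in the set. The maximal such sets are the \emph{$t$-components}. They form the single linkage dendrogram, whose ultrametric is denoted by $u_{SL}$.

A \emph{correspondence} between metric spaces $X$ and $Y$ is a set $\tau\subset X\times Y$ which projects onto both factors. If $(x,y)\in\tau$, we call $x$ and $y$ \emph{partners}. The \emph{distortion} of $\tau$ is
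\[
\sup\{|d_X(x,x')-d_Y(y,y')| : (x,y),(x',y')\in\tau\},
\]
and $d_{GH}(X,Y)$ is half the infimum of the distortions of all correspondences.

\medskip
\noindent\textbf{Notation:} $\Delta(Y)$ is the set of all distances in a metric space $Y$, including $0$.

\section{Linkage-based hierarchical clustering methods}\label{Section: HC}

A \emph{linkage function} $\ell$ assigns a nonnegative number to each pair of disjoint blocks. We shall not need the further axioms imposed on it in \cite{MP}. Single, complete and average linkage, $\ell^{SL}$, $\ell^{CL}$ and $\ell^{AL}$, assign to $B,B'$ the minimum, the maximum and the mean of $d$ on $B\times B'$.

The definitions below are those of \cite{MP}. We index the partitions as in \cite{MP2}, so that $\Theta_i$ is the result of step $i$.

\begin{definition}
The \textbf{standard linkage-based} method given by $\ell$ starts with $R_0=0$ and the partition $\Theta_0$ into singletons. While $\Theta_{i-1}\ne\{X\}$, step $i$ is performed at the \emph{level}
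\[
R_i=\min\{\ell(B,B') : B,B'\in\Theta_{i-1},\ B\ne B'\}.
\]
It joins two blocks by an edge when $\ell(B,B')\le R_i$, and merges each connected component of this graph into a block of $\Theta_i$. The output is
\[
\theta_X(t)=\Theta_{i(t)},\qquad i(t)=\max\{i : R_i\le t\}.
\]
\end{definition}

The levels are not assumed to increase.

\begin{definition}
A standard linkage-based method is \textbf{normal} if, for every $X$, we have $u_X\ge u_{SL}$, and $\ell(B,B')\le\ell^{CL}(B,B')$ whenever $B,B'$ are distinct blocks of some $\theta_X(t)$. An $HC$ method is \textbf{faithful} if $u_X=d$ whenever $d$ is an ultrametric.
\end{definition}

The rest of this section is not needed for Theorem \ref{Th: semi}. An \emph{unchaining condition} $P$ is a property of a pair of blocks, with the metric on their union, and of a parameter $R$. Each pair is required to satisfy it for all large $R$.

\begin{definition}
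The \textbf{almost-standard linkage-based} method $\T(\ell;P)$ is given by the recursion above with two changes. An edge at step $i$ requires, in addition, that the pair satisfy $P$ for $R_i$. The level $R_i$ is:
\begin{itemize}
\item[a)] the least linkage between current blocks, if $i=1$ or step $i-1$ merged something;
\item[b)] otherwise, the least such linkage greater than $R_{i-1}$, if there is one;
\item[c)] otherwise, the least $R$ for which some pair of current blocks satisfies $P$.
\end{itemize}
It is understood that the recursion terminates and gives a dendrogram on every input.
\end{definition}

\begin{remark}\label{Obs: rule}
In \cite[Remark 3.9]{MP} there is a second way of choosing the levels: they run through the positive elements of $\Delta(X)$ in increasing order. We call this the \emph{distance rule}. Theorem \ref{Th: unstable} is proved for both choices, without assuming that they agree.
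\end{remark}

\begin{example}
Let $F_R(B)$ be the Rips complex of $B$, whose simplices are the subsets of diameter at most $R$, and let $\alpha\ge1$. A pair $B,B'$ satisfies $P_\alpha$ for $R$ if some simplex $\sigma$ of $F_R(B\cup B')$ meets both blocks and
\[
\alpha\dim\sigma\ge\min\{\dim F_R(B),\dim F_R(B')\}.
\]
The method $SL(\alpha)$ of \cite{MP,MP2} is $\T(\ell^{SL};P_\alpha)$ with the distance rule.
\end{example}

\section{Semi-stability of HC methods}\label{Section: semi}

\begin{definition}
An $HC$ method is \textbf{semi-stable} if $\TU(X_k)\to\TU(U)$ whenever finite metric spaces $X_k$ converge to a finite ultrametric space $U$. Both limits refer to $d_{GH}$.
\end{definition}

\begin{lemma}\label{Lemma: forced}
Let $\T$ be a normal standard linkage-based method, $(X,d)$ a finite metric space and $t\ge0$. If the relation $d(x,x')\le t$ is transitive, then its classes are the blocks of $\theta_X(t)$.
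\end{lemma}

\begin{proof}
Since $u_X\ge u_{SL}$, two points of a block are joined by a $t$-chain. By transitivity, each block lies in a class. If two distinct blocks $B,B'$ of $\theta_X(t)=\Theta_{i(t)}$ lay in the same class, the recursion would have a further step, at level
\[
R_{i(t)+1}\le\ell(B,B')\le\ell^{CL}(B,B')\le t.
\]
This contradicts the maximality of $i(t)$.
\end{proof}

The proof in \cite{MP} allows the limit space to be infinite, and so does ours.

\begin{theorem}\label{Th: semi}
Every normal standard linkage-based method $\T$ is faithful and semi-stable. More generally, if finite metric spaces $X_k$ converge to an ultrametric space $(U,u)$, finite or not, then $\TU(X_k)\to(U,u)$.
\end{theorem}

\begin{proof}
On an ultrametric input, Lemma \ref{Lemma: forced} applies to every $t$, so $\T$ is faithful. It remains to prove the last assertion.

Fix $\varepsilon>0$. The number $N$ of elements of $\Delta(U)$ greater than $\varepsilon$ is finite. Indeed, $U$ has a correspondence of distortion at most $\varepsilon$ with some finite $X_k$, and points with a common partner are within $\varepsilon$ of each other. So the equivalence relation $u\le\varepsilon$ has finitely many classes. By the ultrametric inequality, the distance between points of different classes depends only on the classes.

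Let $\tau$ be a correspondence of distortion $\delta$ between a finite space $(X,d)$ and $U$, and put
\[
E=\{t\ge0 : |t-a|\le\delta \text{ for some } a\in\Delta(U)\}.
\]
If $t\ge0$ is not in $E$, then for all $(x,y),(x',y')\in\tau$,
\[
u(y,y')\le t\iff d(x,x')\le t\iff u_X(x,x')\le t.
\]
The first equivalence holds because $u(y,y')$ is within $\delta$ of $d(x,x')$ but not within $\delta$ of $t$. Since $u\le t$ is transitive, it shows that $d\le t$ is transitive. The second equivalence is then Lemma \ref{Lemma: forced}.

Hence every number strictly between $u(y,y')$ and $u_X(x,x')$ belongs to $E$. But $E$ is covered by $[0,\varepsilon+\delta]$ and $N$ intervals of length $2\delta$. Therefore
\[
|u_X(x,x')-u(y,y')|\le\varepsilon+(2N+1)\delta .
\]
Taking the infimum over $\tau$,
\begin{equation}\label{Eq: bound}
d_{GH}(\TU(X),U)\le\frac{\varepsilon}{2}+(2N+1)\,d_{GH}(X,U).
\end{equation}
Put $X=X_k$, let $k\to\infty$, and then let $\varepsilon\to0$.
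\end{proof}

\begin{cor}
Single, complete and average linkage are semi-stable.
\end{cor}

\begin{proof}
In each case $\ell^{SL}\le\ell\le\ell^{CL}$. Also, the linkage of two unions of blocks is at least the least linkage between a block of one and a block of the other, so the levels increase. By induction, the blocks of $\Theta_i$ are $R_i$-connected. Thus $u_X\ge u_{SL}$, and the method is normal.
\end{proof}

\begin{cor}
$SL(\alpha)$ is faithful and semi-stable for every $\alpha\ge1$.
\end{cor}

\begin{proof}
The proof of Theorem \ref{Th: semi} uses nothing about the method except the conclusion of Lemma \ref{Lemma: forced}, so we check that conclusion. Let $d\le t$ be transitive. Lowering $t$, we may assume $t\in\Delta(X)$, and the case $t=0$ is trivial. No step of level at most $t$ joins different classes. At level $t$, the union of two blocks in the same class is a simplex of the Rips complex. So they satisfy $P_\alpha$ and are merged.
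\end{proof}

\section{Stability of HC methods}\label{Section: stable}

\begin{definition}
An $HC$ method is \textbf{stable} if $\TU$ is continuous, with respect to $d_{GH}$, at every finite metric space.
\end{definition}

\begin{definition}
A pair of blocks with $\ell^{SL}(B,B')=R$ is \textbf{separated} if both blocks are $t$-connected for some $t<R$. It is an \textbf{obstruction} if, moreover, it does not satisfy $P$ for $R$.
\end{definition}

In the terminology of \cite{MP}, an \emph{ordinary} method must, among other things, leave two-point spaces unchanged. A \emph{minimally bridge-unchaining} condition must, among other things, have an obstruction. Hence the next statement contains \cite[Theorem 5.24]{MP}.

\begin{theorem}\label{Th: unstable}
If $\T=\T(\ell^{SL};P)$ leaves two-point spaces unchanged and $P$ has an obstruction, then $\T$ is not stable.
\end{theorem}

\begin{proof}
Choose an obstruction $B_1,B_2$ whose union $(X,d)$ has the least possible number $n$ of points, and let $R=\ell^{SL}(B_1,B_2)$. On a two-point space the output distance is the level of the last step, for which $P$ holds. Thus $n\ge3$, and we may assume $\#B_1\ge2$.

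Add a point $z$ at distance $D>\operatorname{diam}X$ from every point of $X$. For $s\in[0,R]$, let $Y_s$ be $X\cup\{z\}$ with the metric
\[
d_s(x,x')=\max\{d(x,x'),s\}\qquad(x\ne x').
\]
This path is continuous for $d_{GH}$, and the distances greater than $R$ do not depend on $s$. Let $R'\le D$ be the least of them. We claim that each $s$ is of one of two types:
\begin{itemize}
\item[(A)] for every $t\in[R,R')$, the partition $\theta_{Y_s}(t)$ is $\{X,\{z\}\}$;
\item[(B)] for every $t\in[R,R')$, no block of $\theta_{Y_s}(t)$ has exactly $n$ points.
\end{itemize}

Until it reaches level $R$, the recursion on $Y_s$ agrees with single linkage. Indeed, suppose that it has agreed before a step of level $r<R$. A pair of blocks with linkage at most $r$ then has linkage exactly $r$, is separated, and lies within $B_1$ or within $B_2$. By minimality of $n$, it satisfies $P$ for $r$.

Consequently, level $R$ is reached with blocks $B_1,B_2,\{z\}$ if $s<R$, and with singletons if $s=R$. If this step forms the block $X$, then $s$ is of type (A), since $z$ cannot be merged at a level below $D$. This happens for $s=R$, because $X$ is $R$-connected and pairs of singletons are not obstructions.

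Otherwise the step leaves $B_1,B_2,\{z\}$ unmerged, as it does for $s=0$. Under the distance rule the next level is $R'$, so (B) holds. Under rules a)--c) the next level is $D$. There $B_2$ and $\{z\}$ are merged, being a separated pair with fewer than $n$ points. So every block ever formed lies in $B_1$, lies in $B_2\cup\{z\}$, or is the whole space, and again (B) holds. This proves the claim, and both types occur.

Suppose now that $\T$ is stable, and fix $s$. For $s'$ near $s$ there is a correspondence between $\TU(Y_{s'})$ and $\TU(Y_s)$ whose distortion is less than both $(R'-R)/2$ and the least positive distance of $\TU(Y_s)$. Each point of $Y_{s'}$ then has only one partner. As both spaces have $n+1$ points, the correspondence is a bijection. If either parameter is of type (A), the bijection carries its block $X$ to an $n$-point block of the other dendrogram at height $(R+R')/2$. So the other parameter is also of type (A). The type is therefore locally constant on $[0,R]$, which is impossible since both types occur.
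\end{proof}

\begin{cor}
For every $\alpha\ge1$, the method $SL(\alpha)$ is not stable.
\end{cor}

\begin{proof}
Two-point spaces are unchanged. As in \cite[Proposition 5.21]{MP}, take two blocks of $m>\alpha+1$ points each, with all internal distances equal to $1$. Let one distance between the blocks be $2$ and all the others be $3$. At level $2$ the only simplex meeting both blocks is an edge, and $\alpha<m-1$. So the pair is an obstruction.
\end{proof}

\section{Discussion}\label{Section: discussion}

Semi-stability has little to do with the linkage recursion. The proof of Theorem \ref{Th: semi} applies to any $HC$ method which, whenever $d\le t$ is an equivalence relation, returns its classes at height $t$. This is why one argument serves both for the standard methods and for $SL(\alpha)$.

The proof also gives a rate. If $U$ is finite and has $N$ distinct positive distances, letting $\varepsilon\to0$ in \eqref{Eq: bound} yields
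\[
d_{GH}(\TU(X),U)\le(2N+1)\,d_{GH}(X,U)
\]
for every finite metric space $X$. The constant depends neither on the normal method nor on the size of $X$.

Theorem \ref{Th: unstable}, like the theorem it reproves, concerns only $\ell^{SL}$. For this linkage function the picture is complete. If $P$ has no obstruction, the induction in the proof shows that $\T(\ell^{SL};P)$ is single linkage, which is stable by \cite[Proposition 26]{CM}. So single linkage is the only stable method of this form which leaves two-point spaces unchanged.

\end{document}
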